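\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bb}{{\sf bb}}
\newcommand{\cX}{\mathcal{X}}

\title{Three Hops Suffice:\\ One Color Refinement for All Linear-Time Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) architecture is often judged by the patterns whose homomorphisms it can count. The known near-linear counting algorithms for sparse graphs enumerate substructures that grow with the pattern, so they suggest an infinite hierarchy of ever more expensive architectures. We show that this hierarchy collapses.
(1)~We introduce BB-WL, a single color-refinement test that runs in time $O(n\log n)$ on graphs of bounded arboricity. It counts exactly the patterns with no induced cycle of length at least six, whatever their size or treewidth. Under the Triangle Detection Conjecture, no near-linear algorithm counts any other pattern.
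(2)~The reason is a new structure theorem. Every acyclic orientation of such a pattern has a tree decomposition in which each bag is reachable from one vertex in at most three steps. Three is optimal.
(3)~On every class of bounded expansion, one near-linear test counts all patterns whose induced cycles have bounded length. Consequently, on these classes, every higher-order GNN of fixed depth is matched in distinguishing power at near-linear cost.
\end{abstract}

\section{Introduction}

Message-passing GNNs have the distinguishing power of the Weisfeiler--Leman test, 1WL \cite{xu,morris}. This one test determines the number of homomorphisms from every tree. Likewise, $k$WL determines the counts of all patterns of treewidth at most $k$ \cite{dvorak10,dgr}. These guarantees are valuable because the test is fixed in advance: a learner need not know which patterns matter, or how large they are.

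However, $k$WL stores $n^k$ colors. Barcel\'o et al.\ \cite{eb} asked whether 1WL can be surpassed at near-linear cost on sparse graphs. Their test EB-1WL passes messages along edges and triangles, and an iteration takes time $O(\alpha m)$ on a graph with $m$ edges and arboricity $\alpha$. It counts all chordal patterns of treewidth at most two.

Fine-grained complexity tells us how much more one could hope for. Call an induced cycle of length at least six a \emph{long hole}. Under the Triangle Detection Conjecture, a fixed pattern can be counted in near-linear time on graphs of bounded arboricity if and only if it has no long hole \cite{bps,bglss}. This class contains all chordal graphs, chordal bipartite graphs, cographs and permutation graphs. Even its bipartite members have unbounded treewidth.

The algorithms behind this dichotomy depend on the pattern. They orient it and enumerate the images of everything reachable from a source \cite{bressan}. An architecture obtained in this way must store deeper and larger substructures as the patterns grow. We therefore ask: \emph{Is there one near-linear test that counts every pattern that can be counted in near-linear time?}

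\textbf{Our contributions.}
There is such a test. The \emph{ball-based} WL test (BB-WL) orients the input canonically with small out-degree. It then colors the tuples of vertices that can be reached from a common vertex in at most three steps. We prove the following.
\begin{enumerate}
\item BB-WL counts a pattern if and only if the pattern has no long hole (Theorem~\ref{thm:main}). Both directions are unconditional.
\item Every acyclically oriented graph without long holes has a tree decomposition whose bags lie in out-balls of radius three. Radius two does not suffice (Theorem~\ref{thm:structure}).
\item On graphs of arboricity $\alpha$, the ordinary $k$WL test with $k=O(\alpha^3)$ counts all patterns without long holes (Corollary~\ref{cor:kwl}). On general graphs, the dimension needed is the treewidth of the pattern \cite{neuen}.
\item On a class of bounded expansion, such as the planar graphs, there is for each $\ell$ one near-linear test that counts all patterns with no induced cycle longer than $\ell$ (Theorem~\ref{thm:expansion}). These tests subsume any fixed number of iterations of any $k$WL (Corollary~\ref{cor:gnn}).
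\end{enumerate}
To compare BB-WL with EB-1WL, we also answer the question left open in \cite{eb}: counts of chordal patterns of treewidth at most two characterize EB-1WL exactly (Proposition~\ref{prop:eb}).

\textbf{Related work.}
The closest results are the pattern-by-pattern dichotomy of \cite{bps,bglss} and its extension towards bounded expansion \cite{pps}. Their upper bounds rest on Bressan's DAG tree decompositions \cite{bressan}, whose bags are entire reachability sets. What is new here is a radius that does not depend on the pattern.

Refinement on a restricted family of tuples also underlies simplicial WL \cite{bodnar} and relational color refinement \cite{ss,relational}. Curticapean et al.\ \cite{dense} give a refinement for patterns of bounded clique-width. Patterns without long holes have unbounded clique-width.

On the structural side, graphs without long induced cycles have tree decompositions with bags of bounded \emph{undirected} diameter; see \cite{dg}. That is not enough here, because an undirected ball in a sparse graph can contain every vertex. It is also known that \emph{sparse} graphs without long induced cycles have bounded treewidth \cite{weissauer,glppr}. Our patterns need not be sparse. The proof of Theorem~\ref{thm:structure} sweeps through the vertices in the spirit of the triangulation algorithm of Berry et al.\ \cite{berry}. It also uses a private-neighbor argument familiar from work on minimal separators, such as \cite{cppt}.

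\section{Preliminaries}

\paragraph{Graphs.}
Graphs are finite, simple and nonempty. The input graph $G$ has $n$ vertices and $m$ edges. Its \emph{degeneracy} $d$ is the least integer such that every subgraph has a vertex of degree at most $d$. If $G$ has an edge, then $\alpha\le d\le 2\alpha-1$. We write $N(X)$ for the set of vertices outside $X$ with a neighbor in $X$. Two sets are \emph{anticomplete} if they are disjoint and no edge joins them. The length of a path is its number of edges.

\paragraph{Tree decompositions.}
A tree decomposition of $H$ assigns vertex sets, called \emph{bags}, to the nodes of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. By the Helly property of subtrees, a set of vertices that pairwise share a bag lies in a single bag.

\paragraph{Counting patterns.}
Let $\hom(H,G)$ be the number of homomorphisms from $H$ to $G$. A test \emph{counts} $H$ if $\hom(H,G)=\hom(H,G')$ whenever it does not distinguish $G$ and $G'$. We index the WL hierarchy so that $k$WL corresponds to first-order logic with counting and $k+1$ variables \cite{cfi}.

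The \emph{Triangle Detection Conjecture} states that, for some $\gamma>0$, detecting a triangle requires time $\Omega(m^{1+\gamma})$. Under this conjecture, if $H$ has a long hole, then $\hom(H,G)$ cannot be computed in time $f(\alpha)\,m^{1+o(1)}$ for any function $f$ \cite{bps,bglss}.

\section{Ball-based WL test}
\label{sec:test}

Let $G$ have degeneracy $d$. In round $i=1,2,\dots$, simultaneously delete all vertices with at most $d$ remaining neighbors. The \emph{level} $\lambda(v)$ is the round in which $v$ is deleted. Write $u\to v$ if $u$ and $v$ are adjacent and $\lambda(u)\le\lambda(v)$. An edge within a level receives both directions, so no ties are broken. Every vertex has out-degree at most $d$.

The \emph{ball} $B(g)$ consists of the vertices reachable from $g$ along at most three arcs. Its size is at most
\[
b:=1+d+d^2+d^3 .
\]
A \emph{cell} is a tuple $\bar x=(x_1,\dots,x_k)$ of $k\ge0$ distinct vertices that lie in a common ball. Write $\bar x_{-j}$ for $\bar x$ with its $j$th entry deleted. The initial color $\bb^{(0)}(\bar x)$ records the level of each entry and which pairs of entries are adjacent. The update is
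\begin{align}
\bb^{(i+1)}(\bar x)=\Big(\,&\bb^{(i)}(\bar x),\notag\\
&\big(\bb^{(i)}(\bar x_{-1}),\dots,\bb^{(i)}(\bar x_{-k})\big),\label{eq:down}\\
&\{\!\{\,\bb^{(i)}(\bar xy)\mid \bar xy\text{ is a cell}\,\}\!\}\,\Big).\label{eq:up}
\end{align}
For cells $\bar x$ of $G$ and $\bar x'$ of $G'$, write $\bar x\sim\bar x'$ if their colors agree in every iteration. The graphs are \emph{indistinguishable by BB-WL} if their empty cells are related by $\sim$. The construction is canonical, so isomorphic graphs are indistinguishable.

If $\bar x\sim\bar x'$, then the following hold.
\begin{itemize}
\item[(C1)] The two cells have the same levels and the same adjacencies.
\item[(C2)] Deleting or reordering entries in the same way in both cells preserves $\sim$.
\item[(C3)] There is a bijection $y\mapsto y'$ between the vertices that extend $\bar x$ to a cell and those that extend $\bar x'$ to a cell, with $\bar xy\sim\bar x'y'$.
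\end{itemize}
In (C2), deletion follows from \eqref{eq:down}. For reordering, induction on $i$ shows that $\bb^{(i)}(\bar x)$ determines the $i$th color of each permutation of $\bar x$. Property (C3) follows from \eqref{eq:up} once the partition of the cells of the two graphs has stabilized.

\paragraph{Computational cost of BB-WL.}
The levels can be computed in linear time. There are at most $M=3\,b!\,n$ cells, and we can list them and remove duplicates by sorting. Link each cell $\bar x$ to $\bar x_{-j}$ by an arc labeled $j$. The messages in \eqref{eq:up} use the reverses of some of these arcs. Thus BB-WL is 1WL on a labeled digraph with $O(bM)$ arcs. Its stable partition is found by the usual partition-refinement algorithm \cite{bbg}, applied to both inputs together. This gives:

\begin{proposition}\label{prop:cost}
An iteration of BB-WL sends at most $f(\alpha)\,n$ messages, and indistinguishability can be decided in time $f(\alpha)\,n\log n$, where $f(\alpha)=2^{O(\alpha^3\log 2\alpha)}$.
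\end{proposition}

An ordinary message-passing network on the same labeled digraph is a GNN with the distinguishing power of BB-WL \cite{xu,morris}.

\section{The distinguishing power of BB-WL}

Our main result describes the patterns that BB-WL counts.

\begin{theorem}\label{thm:main}
BB-WL counts a graph $H$ if and only if $H$ has no long hole. Hence, under the Triangle Detection Conjecture, it counts every $H$ for which $\hom(H,\cdot)$ can be computed in time $f(\alpha)\,m^{1+o(1)}$ for some $f$.
\end{theorem}

We first prove the structure theorem (Sec.~\ref{sec:structure}). We then deduce Theorem~\ref{thm:main} (Sec.~\ref{sec:counts}) and compare BB-WL with other tests (Sec.~\ref{sec:compare}).

\subsection{Decomposing patterns into balls}
\label{sec:structure}

Let $H$ be a graph with a linear order on its vertices, and direct each edge from its lower end to its higher end. Every acyclic orientation arises in this way. Let $B_r(z)$ be the set of vertices reachable from $z$ along at most $r$ arcs. Let $N^+[A]$ be the set $A$ together with its out-neighbors.

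\begin{theorem}\label{thm:structure}
Every ordered graph $H$ without long holes has a tree decomposition in which each bag is contained in $B_3(z)$ for some vertex $z$. The statement is false with $B_2$ in place of $B_3$.
\end{theorem}

\begin{proof}
The \emph{proof idea} is to sweep from the lowest vertex upwards. In each branch of the decomposition, a processed vertex either joins a connected set of low vertices or is set aside together with its remaining neighbors. The processed vertices that are set aside form an independent set, and the absence of long holes keeps this set within two steps of one vertex.

Say that a nonempty connected set $X$ \emph{guards} a set $S\subseteq N(X)$ if
\begin{itemize}
\item[(G1)] every edge between $X$ and $S$ is directed towards $S$, and
\item[(G2)] every induced path with both ends in $S$ and all inner vertices in $X$ has length at most $3$.
\end{itemize}
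If $X$ guards $S$, then it guards every subset of $S$.

\begin{lemma}\label{lem:guard}
If $X$ guards an independent set $S$, then $S\subseteq B_2(z)$ for some $z\in X$.
\end{lemma}

\begin{proof}
Choose a minimal nonempty connected set $Z\subseteq X$ with $S\subseteq N(Z)$. We show that $Z$ is a clique. We may assume $|Z|\ge2$.

By minimality, for each $z\in Z$ that is not a cut vertex of $H[Z]$, there is $s_z\in S$ whose only neighbor in $Z$ is $z$. Suppose two such vertices $z,z'$ are nonadjacent. Extend a shortest $z$--$z'$ path in $H[Z]$ by $s_z$ and $s_{z'}$. Since $S$ is independent, this is an induced path of length at least $4$, contrary to (G2). So the non-cut vertices are pairwise adjacent.

If $H[Z]$ had a cut vertex $c$, then each component of $H[Z]-c$ would contain a non-cut vertex of $H[Z]$, namely one farthest from $c$. Two of these would be nonadjacent. Hence there is no cut vertex, and $Z$ is a clique. Its lowest vertex reaches $Z$ in at most one step, and reaches $S$ in at most two by (G1).
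\end{proof}

\paragraph{Part 1: The induction.}
A \emph{state} is a triple $(\cX,Y,A)$. Here $\cX$ is a family of pairwise anticomplete nonempty connected sets, called \emph{seeds}. The sets $Y$ and $A$ are disjoint from each other and from the seeds. For a seed $X$, put $S_X=N(X)\cap Y$. We require:
\begin{itemize}
\item[(S1)] Every vertex of $Y$ is higher than every vertex of every seed.
\item[(S2)] Every seed $X$ guards $S_X\cup A$. In particular, $A\subseteq N(X)$.
\item[(S3)] The set $A$ is independent, is anticomplete to $Y$, and lies in $B_2(z)$ for some vertex $z$ of $H$.
\item[(S4)] If $A\ne\emptyset$, then every vertex of $Y$ has a neighbor in some seed.
\end{itemize}
We prove the following by induction on $|Y|$.

\medskip\noindent
\emph{Claim. For every state, $H[Y]$ has a tree decomposition such that (i) each $S_X$ lies in a bag, and (ii) for each bag $\beta$ there are a set $A'$ and a vertex $z$ of $H$ with $A\subseteq A'\subseteq B_2(z)$ and $\beta\subseteq N^+[A']$.}
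\medskip

Since $N^+[A']\subseteq B_3(z)$, the state $(\emptyset,V(H),\emptyset)$ gives the first assertion of the theorem.

If $Y=\emptyset$, take one empty bag and $A'=A$. Otherwise let $v$ be the lowest vertex of $Y$, and let $\cX_v$ be the family of seeds that contain a neighbor of $v$. Put
\[
X^*=\{v\}\cup\bigcup\cX_v,\qquad P=N(X^*)\cap Y .
\]
The set $X^*$ is connected. Let $D$ range over the components of the subgraph induced by $(Y\cup\bigcup\cX)\setminus(X^*\cup P)$, and put $T_D=N(D)\cap P$. Each $D$ is anticomplete to $X^*$. Each seed outside $\cX_v$ is contained in one $D$.

\paragraph{Part 2: The outer states.}
For each $D$, consider
\[
\cX_D=\{X^*\}\cup\{X\in\cX\mid X\subseteq D\},\qquad Y_D=(D\cap Y)\cup T_D .
\]
We check that $(\cX_D,Y_D,A)$ is a state. Its seeds are pairwise anticomplete. Condition (S1) holds because $v$ is lowest in $Y$, and (S3) is inherited. For a seed $X\subseteq D$, the set $S_X$ is unchanged. For the new seed we have $S_{X^*}=T_D$.

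Suppose that $A\ne\emptyset$. By (S4), each vertex of $D\cap Y$ has a neighbor in a seed of $\cX$. That seed is not in $\cX_v$, so it lies in $D$. As $T_D\subseteq N(X^*)$, this proves (S4) for the new state. It also shows that $D$ contains a seed; if $D\cap Y=\emptyset$, then $D$ is itself a seed. Applying (S4) to $v$ shows that $X^*$ contains a seed of $\cX$ too. By (S2), every vertex of $A$ therefore has neighbors in both $D$ and $X^*$. So, whether or not $A$ is empty,
\begin{equation}\label{eq:twosides}
T_D\cup A\subseteq N(X^*)\cap N(D).
\end{equation}

It remains to show that $X^*$ guards $T_D\cup A$. Edges between $X^*$ and $T_D$ point to $T_D$ by (S1). Edges between $X^*$ and $A$ point to $A$ by (S2), since $v$ has no neighbor in $A$. This is (G1).

For (G2), suppose that $s,s'\in T_D\cup A$ are the ends of an induced path of length at least $4$ with inner vertices in $X^*$. By \eqref{eq:twosides}, there is an $s$--$s'$ path with inner vertices in $D$. Take a shortest one; it has length at least $2$. Since $X^*$ and $D$ are anticomplete, the two paths form a long hole, a contradiction.

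As $v\notin Y_D$, induction gives a decomposition $\mathcal T_D$ for this state. One of its bags contains $T_D$.

\paragraph{Part 3: The inner state.}
Put $Y_0=P\setminus N(v)$ and $A_0=A\cup\{v\}$. We check that $(\cX_v,Y_0,A_0)$ is a state. Condition (S1) is inherited. For $X\in\cX_v$ we have $v\in S_X$, so the set that $X$ must now guard is a subset of $S_X\cup A$. This gives (S2). Condition (S4) holds by the definition of $Y_0$.

For (S3), the set $A_0$ is independent and anticomplete to $Y_0$. If $\cX_v\neq\emptyset$, then a seed guards $A_0$, and Lemma~\ref{lem:guard} places $A_0$ in some $B_2(z)$. If $\cX_v=\emptyset$, then $A=\emptyset$ by (S4), and $A_0\subseteq B_2(v)$.

Take the decomposition given by induction, and add $\{v\}\cup(N(v)\cap Y)$ to every bag. The result is a decomposition $\mathcal T_0$ of $H[P\cup\{v\}]$. For each $X\in\cX_v$, it has a bag containing $S_X$. It still satisfies (ii), because the added vertices lie in $N^+[\{v\}]$ and every set $A'$ contains $v$.

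\paragraph{Part 4: Gluing.}
We show that each $T_D$ lies in a bag of $\mathcal T_0$. By the Helly property, it suffices to show that any two vertices $s,s'\in T_D$ share a bag.

Suppose they do not. Then they are nonadjacent, neither is adjacent to $v$, and no seed in $\cX_v$ contains neighbors of both. Since $s,s'\in P$, there are distinct seeds $X,X'\in\cX_v$ with $s\in N(X)$ and $s'\in N(X')$. Take a shortest $s$--$v$ path with inner vertices in $X$, and a shortest $v$--$s'$ path with inner vertices in $X'$. Each has length at least $2$. Their union is an induced path, because $X\cup\{s\}$ is anticomplete to $X'\cup\{s'\}$. Its inner vertices lie in $X^*$. This contradicts the fact that $X^*$ guards $T_D$.

For each $D$, join a bag of $\mathcal T_D$ containing $T_D$ to a bag of $\mathcal T_0$ containing $T_D$. The sets $P\cup\{v\}$ and $D\cap Y$ partition $Y$, and $Y_D$ meets $P\cup\{v\}$ exactly in $T_D$. Every edge of $H[Y]$ lies within $P\cup\{v\}$ or within some $Y_D$. So we obtain a tree decomposition of $H[Y]$. It inherits (i) and (ii) from its parts, which proves the claim.

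\paragraph{Part 5: Radius two fails.}
Take vertices $1<2<\dots<7$, a triangle on $\{1,6,7\}$, and the paths $3\,5\,1$, $3\,4\,6$ and $3\,2\,7$. The only cycle avoiding $3$ is the triangle. An induced cycle through $3$ consists of two of the paths and one triangle edge. So there is no long hole. The maximal balls of radius two are
\[
\{1,5,6,7\},\qquad\{2,3,4,5,7\},\qquad\{3,4,5,6\},\qquad\{4,6,7\}.
\]
Suppose each bag of a tree decomposition lies in one of them. The bags containing $1$ and the bags meeting the connected set $\{2,3,4\}$ then form disjoint subtrees. Each of $5,6,7$ occurs in both subtrees. Hence all three occur in the bag of the second subtree that is closest to the first. None of the four balls contains that bag.
\end{proof}

\subsection{Homomorphism counts}
\label{sec:counts}

The bags in Theorem~\ref{thm:structure} can be arbitrarily large, but their images in a sparse graph are small. The next lemma shows that small images are enough. Its proof uses only (C1)--(C3), so it holds for any definition of levels and balls. Given $\mu\colon V(H)\to\mathbb N$, call a homomorphism $h$ a \emph{$\mu$-homomorphism} if $\lambda(h(u))=\mu(u)$ for every $u$ in its domain.

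\begin{lemma}\label{lem:count}
Let $G$ and $G'$ be indistinguishable. Suppose that, for each $\mu$, the graph $H$ has a tree decomposition such that every $\mu$-homomorphism from $H$ to $G$ or $G'$ maps each bag into a ball. Then $\hom(H,G)=\hom(H,G')$.
\end{lemma}

\begin{proof}
Fix $\mu$ and its decomposition. Using only subsets of the given bags, we may put it in the standard nice form. It is then rooted, the root and leaves have empty bags, and every non-leaf node introduces one vertex, forgets one vertex, or joins two children with the same bag.

Let $\beta_t$ be the bag at $t$, and let $H_t$ be the subgraph induced by the bags at or below $t$. Call a map $\varphi\colon\beta_t\to V(G)$ \emph{local} if its image lies in a ball. For local $\varphi$, let $F_t(\varphi)$ be the number of $\mu$-homomorphisms $H_t\to G$ that extend $\varphi$ and are local on every bag below $t$. Use the same notation for $G'$. For local maps into $G$ and $G'$, write $\varphi\sim\varphi'$ if they identify the same pairs of vertices, and the cells listing their values in corresponding order are related by $\sim$.

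We show by induction that $\varphi\sim\varphi'$ implies $F_t(\varphi)=F_t(\varphi')$.
\begin{itemize}
\item At a leaf, both values are $1$. At a join node, the values of the children multiply.
\item At an introduce node, $F_t(\varphi)=0$ if $\varphi$ violates a level or an edge within the bag. Otherwise it is the child's value at the restriction of $\varphi$. Apply (C1) and (C2).
\item At a node that forgets $u$, the value $F_t(\varphi)$ is the sum of the child's values over all local extensions of $\varphi$ to $u$. Extensions that reuse a value of $\varphi$ correspond directly to those that reuse a value of $\varphi'$. The others are matched by (C3).
\end{itemize}
By hypothesis, the value at the root counts all $\mu$-homomorphisms. Summing over $\mu$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the equivalence. The last sentence of the theorem then follows from the lower bound quoted in the preliminaries.

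\paragraph{Part 1: Patterns without long holes.}
Given $\mu$, order $V(H)$ by increasing $\mu$, breaking ties arbitrarily. Take the decomposition from Theorem~\ref{thm:structure}. A $\mu$-homomorphism $h$ maps arcs to arcs, so it maps $B_3(z)$ into $B(h(z))$. Lemma~\ref{lem:count} applies.

\paragraph{Part 2: Patterns with a long hole.}
We use a parity twist in the style of \cite{cfi,roberson}. Let $C$ be a long hole of $H$, and choose three pairwise nonadjacent \emph{corners} on it. They divide $C$ into three paths from corner to corner, called \emph{segments}. Put $q=2|V(H)|$. Obtain $H^+$ from $H$ as follows:
\begin{itemize}
\item attach $q+1$ leaves to each corner;
\item attach $q+1$ new neighbors to each vertex of $H-C$, and $q+1$ leaves to each of these neighbors;
\item add a disjoint clique on $q+1$ vertices.
\end{itemize}
Let $U$ consist of $C$ and the leaves at the corners. To form $G_0$, replace each $u\in U$ by two copies $(u,0)$ and $(u,1)$. An edge $uv$ within $U$ becomes the two edges $(u,a)(v,a)$. Both copies of $u$ keep all its neighbors outside $U$. Form $G_1$ in the same way, except that one edge $uv$ of $C$ becomes the two edges $(u,a)(v,1-a)$. Let $\pi\colon G_i\to H^+$ be the projection.

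The lifts to $G_i$ of a homomorphism $H\to H^+$ are the solutions of a linear system over $\mathbb F_2$. The two systems have the same left-hand sides, and the one for $G_0$ is homogeneous. So every homomorphism has at least as many lifts to $G_0$ as to $G_1$. The inclusion of $H$ lifts to $G_0$ but not to $G_1$. Hence $\hom(H,G_0)>\hom(H,G_1)$.

It remains to show that BB-WL does not distinguish the two graphs. Peeling with threshold $q$ ends after three rounds, so, because of the clique, both have degeneracy $q$. The vertices of $H-C$ have level $3$. Their new neighbors and the copies of corners have level $2$. All other vertices have level $1$. Give $H^+$ these same levels, and define its balls and cells from them.

No arc of $H^+$ enters $U$ from outside, and no arc leads from a corner to another vertex of $U$. Thus a ball meets $U$ within a single \emph{piece}, meaning a segment or an edge from a leaf to a corner. Each piece is an induced path and has two disjoint lifts to $G_i$. It follows that $\pi$ maps each ball $B(g)$ isomorphically onto $B(\pi(g))$.

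Two pieces share at most one vertex. Therefore a cell of $H^+$ that meets $U$ is the projection of exactly two cells of $G_i$, and these differ in every entry over $U$. A cell that avoids $U$ is the projection of exactly one.

Now let $\bar x$ be a cell of $G_i$, and let $\pi(\bar x)y$ be a cell of $H^+$. The number of extensions of $\bar x$ that project onto $\pi(\bar x)y$ is $2$ if $y\in U$ and $\pi(\bar x)$ avoids $U$. Otherwise it is $1$. By induction on the iteration, the color of $\bar x$ depends only on $\pi(\bar x)$, and not on $i$. In particular, the two empty cells always have the same color.
\end{proof}

\subsection{Comparison with EB-1WL and higher-order tests}
\label{sec:compare}

EB-1WL colors ordered edges, starting from a constant color. It refines the color of $(u,v)$ by three multisets: the colors of the edges $(u,x)$, the colors of the edges $(v,x)$, and the pairs of colors of $(u,y)$ and $(v,y)$ over common neighbors $y$. It distinguishes two graphs if they differ in their number of vertices or in their color multisets. The interpolation method of Dvo\v r\'ak \cite{dvorak10} gives its exact power.

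\begin{proposition}\label{prop:eb}
EB-1WL distinguishes $G$ and $G'$ if and only if $\hom(H,G)\ne\hom(H,G')$ for some chordal $H$ of treewidth at most two.
\end{proposition}

\begin{proof}
The ``if'' direction is \cite[Theorem~3]{eb}. For the converse, assume that all these counts agree. Taking $H=K_1$ shows that the graphs have equally many vertices.

Such a pattern with a distinguished ordered edge defines a function on the ordered edges of $G$ and $G'$. Its value at $(u,v)$ is the number of homomorphisms that send the distinguished edge to $(u,v)$. Let $\mathcal A$ be the real span of these functions. It contains the constants and is closed under reversing the edge.

Gluing along a vertex or an edge preserves the class of patterns. So if $f,g\in\mathcal A$, then $\mathcal A$ also contains
\[
f(u,v)\,g(u,v),\qquad\sum_{x\in N(u)}f(u,x),\qquad\sum_{y\in N(u)\cap N(v)}f(u,y)\,g(v,y).
\]
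For the first, glue two patterns along their distinguished edges. For the second, attach a new distinguished pendant edge. For the third, glue two patterns onto two sides of a triangle and distinguish the remaining side.

Suppose $\mathcal A$ contains the indicator of every color of one iteration. Then it contains all the multiplicities that define the next iteration. The domain is finite, so by polynomial interpolation it contains the indicators of the new colors. Thus all color indicators lie in $\mathcal A$. Summing an indicator over the ordered edges of either graph gives the same linear combination of homomorphism counts. So the color multisets agree.
\end{proof}

By Theorem~\ref{thm:main}, BB-WL is therefore at least as expressive as EB-1WL. It is strictly more expressive, since it counts $C_4$ and so separates $C_8$ from two copies of $C_4$.

\begin{corollary}\label{cor:kwl}
On graphs of arboricity at most $\alpha$, the $k$WL test with $k=O(\alpha^3)$ counts every pattern without long holes.
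\end{corollary}

\begin{proof}
For each threshold, the rounds of peeling are definable in counting logic with two variables. So graphs that $k$WL does not distinguish have the same degeneracy, and the same formulas define their levels. Cells have at most $b$ entries. Three more variables suffice to say that a tuple is a cell: one for the center of the ball and two for the inner vertices of a path. By induction using \eqref{eq:down} and \eqref{eq:up}, every color is definable with $b+3$ variables. Hence $(b+2)$WL is at least as expressive as BB-WL, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Higher-order GNNs at near-linear cost}

Under a stronger notion of sparsity, long holes stop being an obstacle. In an ordered graph, call $u$ \emph{weakly $r$-reachable} from $v$ if $u$ is the highest vertex of some $v$--$u$ path of length at most $r$. A class $\mathcal C$ has \emph{bounded expansion} if and only if for every $r$ there is $w$ with the following property \cite{zhu}: each graph in $\mathcal C$ has an order in which at most $w$ vertices are weakly $r$-reachable from any vertex. Examples are all proper minor-closed classes and all classes of bounded degree.

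\begin{theorem}\label{thm:expansion}
Let $\mathcal C$ have bounded expansion and let $\ell\ge3$. There is a canonical choice of levels and balls for which the refinement of Section~\ref{sec:test}, on graphs in $\mathcal C$, has $O(n)$ cells, runs in total time $O(n\log n)$, and counts every pattern with no induced cycle longer than $\ell$.
\end{theorem}

\begin{proof}
Put $r=\ell-2$, and take $w$ as above.

\paragraph{Part 1: Levels.}
We use a parallel version of Dvo\v r\'ak's admissibility ordering \cite{dvorak13}. For $v\in W\subseteq V(G)$, a \emph{fan} at $v$ is a set of paths of length at most $r$ from $v$ to $W\setminus\{v\}$ that pairwise share only $v$. Start with $W=V(G)$. In each round, remove from $W$ all vertices whose largest fan has at most $4w$ paths. The level $\lambda(v)$ is the round in which $v$ leaves $W$.

Each round removes at least half of $W$. To see this, fix an order witnessing $w$, and a largest fan at each $v\in W$. At most $w$ paths of the fan at $v$ have a highest vertex other than $v$, since these highest vertices are distinct and weakly $r$-reachable from $v$. Charge each remaining path to its other end $v'$. Then $v$ is weakly $r$-reachable from $v'$, so each $v'$ is charged at most $w$ times overall. The fans therefore have at most $2w|W|$ paths in total. This proves the assertion, and there are $O(\log n)$ levels.

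\paragraph{Part 2: Balls.}
Let $B(g)$ consist of the vertices of level at least $\lambda(g)$ that are joined to $g$ by a path of length at most $r$ whose inner vertices have level at most $\lambda(g)$. In particular, $g\in B(g)$.

Run a breadth-first search from $g$ to depth $r$, expanding only vertices of level at most $\lambda(g)$. Prune the search tree until all its leaves lie in $B(g)$. For a non-leaf node $x$, choose a path to a leaf through each child. These leaves have level at least $\lambda(g)\ge\lambda(x)$, so the paths form a fan in the round in which $x$ was removed. Hence $x$ has at most $4w$ children, and $|B(g)|\le\sum_{i=0}^r(4w)^i$. So there are $O(n)$ cells.

On a class of bounded expansion, the answers to a fixed first-order query with unary predicates can be listed in time linear in the input and output \cite{ks}. One such query, with a predicate for $W$, computes a round of Part~1. Another, with predicates for the levels below, equal to and above $i$, lists the balls centered at level $i$. Levels and balls are thus computed in time $O(n\log n)$. The refinement takes time $O(n\log n)$ as in Proposition~\ref{prop:cost}.

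\paragraph{Part 3: Counting.}
Let $H$ have no induced cycle longer than $\ell$, and order it by a given $\mu$. Repeat the induction in the proof of Theorem~\ref{thm:structure}, keeping conclusion (i) and making three changes:
\begin{itemize}
\item keep $A=\emptyset$ throughout;
\item replace the bound $3$ in (G2) by $r$;
\item let $\mathcal T_0$ be the single bag $P\cup\{v\}$, so that no inner state is needed.
\end{itemize}
The outer states remain valid, because a path violating the new (G2) would close an induced cycle of length at least $r+3=\ell+1$. Gluing is immediate, since $T_D\subseteq P$.

Every nonempty bag now has the form $P\cup\{v\}$. A vertex $u\in P$ is higher than $v$. It is adjacent to $v$, or both $u$ and $v$ lie in some $S_X$. By (G2) and (S1), it is joined to $v$ by a path of length at most $r$ whose inner vertices are lower than $v$. A $\mu$-homomorphism $h$ maps this path to a walk that witnesses $h(u)\in B(h(v))$. Lemma~\ref{lem:count} applies.
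\end{proof}

\begin{corollary}\label{cor:gnn}
Fix $k$, $L$ and a class $\mathcal C$ of bounded expansion. One refinement test, with $O(n)$ cells and running time $O(n\log n)$, distinguishes all pairs of graphs in $\mathcal C$ that $L$ iterations of $k$WL distinguish. On $\mathcal C$, it therefore subsumes every GNN bounded by those iterations.
\end{corollary}

\begin{proof}
Such a pair is separated by a sentence of counting logic of quantifier depth at most $k+L$ \cite{cfi}. By Grohe's theorem \cite{grohe}, it then differs in the homomorphism count of a pattern of treedepth at most $k+L$. That pattern has no path on $2^{k+L}$ vertices. Apply Theorem~\ref{thm:expansion} with $\ell=2^{k+L}+1$.
\end{proof}

\section{Conclusion, Limitations and Future work}

For homomorphism counting on graphs of bounded arboricity, fixing the test before seeing the pattern loses nothing, assuming the Triangle Detection Conjecture. Messages between tuples within three directed hops determine every count that a near-linear algorithm can compute.

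\emph{Limitations.}
The factor $f(\alpha)$ in Proposition~\ref{prop:cost} and the constants in Theorem~\ref{thm:expansion} are far too large for direct use, and we report no experiments. Our optimality statement concerns homomorphism counts. It does not say that BB-WL refines every invariant computable in near-linear time.

\emph{Future work.}
We do not know whether cells with $O(\alpha)$ entries suffice in Theorem~\ref{thm:main}. It is also open whether, for each $\ell\ge6$, some $k$WL with $k$ depending only on $\ell$ and $\alpha$ counts all patterns with no induced cycle longer than $\ell$ on graphs of arboricity $\alpha$.

\end{document}
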